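# A sharp threshold for the speed, robustness and accuracy of kernel core–periphery detection in directed and weighted graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonlinear spectral method of Tudisco and Higham ranks the nodes of a network by maximizing a kernel function with exponent $\alpha$ on the unit sphere of a $p$-norm. We show that, within the range $p>\alpha>1$ where the maximizer is unique, its worst-case behaviour changes at $p=2\alpha-1$. We consider integer weights of total $M$, and compare only scores that differ by at least a factor of two. Above the threshold, the worst-case number of iterations is of order $\log\log M$, comparing two nodes is in NC, and two nodes swap places $O(\log M)$ times as $p$ crosses a fixed compact interval. Below the threshold, the number of iterations is of order $\log M$. With weights written in binary, comparison is then P-complete, two of the $n$ nodes can swap $2^{\Omega(n)}$ times in any fixed interval, and deciding whether some $p$ in that interval puts one above the other is NP-complete. Accuracy changes at the same point, in the opposite direction. For minimum sum vertex cover, the reordering problem of the ideal kernel, the worst-case approximation ratio of the ranking is a power of $M$ above the threshold, of order $\sqrt{\log M}$ at the threshold, and constant for smaller $p$.

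**Keywords:** Network, Nonlinear Perron–Frobenius, Power method, Lower bound, P-completeness, Rank reversal

## Introduction

A network has core–periphery structure when a small set of nodes meets most of its edges. Following Borgatti and Everett (2000), one usually looks for this structure by scoring the nodes and reordering them by decreasing score; see (Rombach et al. 2017). The nonlinear spectral method (NSM) of Tudisco and Higham (2019a) obtains the scores from a smoothed maximum kernel with exponent $\alpha$, under a $p$-norm constraint. It is extended to directed, weighted and disconnected networks in (Tudisco and Higham 2019b). There the iteration count is stated in terms of the tolerance and the ratio $\theta=(\alpha-1)/(p-1)$ alone, and the experiments suggest that $p$ has little effect on the ranking.

In this work we ask how far these properties can be guaranteed on every network. The answer depends on whether $\theta<1/2$, that is, whether $p>2\alpha-1$. The table summarizes our worst-case results for fixed $\alpha>1$ and integer weights of total $M$. The first four rows concern scores that differ by at least a factor of two, so they are not effects of near ties. The complexity classes refer to rational parameters and weights written in binary.

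| | $\alpha<p<2\alpha-1$ | $p=2\alpha-1$ | $p>2\alpha-1$ |
|---|---|---|---|
| Iterations | $\Theta(\log M)$ | $\Omega(\sqrt{\log M})$, $O(\log M)$ | $\Theta(\log\log M)$ |
| Comparing two nodes | P-complete | P-complete | in NC |
| Reversals on a fixed compact interval of $p$ | $M^{\Theta(1)}$ | | $O(\log M)$ |
| Choosing $p$ in that interval to favour a node | NP-complete | | in NC |
| Ratio for minimum sum vertex cover | $\Theta(1)$ | $\Theta(\sqrt{\log M})$ | $\Theta(M^{1/2-\theta})$ |

Thus no fixed choice of $p>\alpha>1$ gives both a bounded approximation ratio and a doubly logarithmic iteration count. Unless P = NC, none gives both a bounded ratio and an efficient parallel algorithm.

The threshold has appeared before in sufficient conditions for convergence. The constant $2\theta$ enters the contraction estimate of Bergermann et al. (2024), who also find experimentally that small $p$ often gives better partitions. The condition $p\ge2\alpha-1$ is noted in (Tudisco and Higham 2023) as a restriction of one proof technique. To our knowledge, it has not been shown to mark a change in the problem itself.

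Related phenomena are known for other rankings. Computing the $k$-core is P-complete (Anderson and Mayr 1984). Bressan and Peserico (2010) show that small changes in the PageRank damping factor can produce every ordering of the top $k$ nodes. However, a difference of PageRank scores is a rational function of degree at most $n$, so it changes sign at most $n$ times, whereas we obtain $2^{\Omega(n)}$ reversals. Our construction uses the familiar folding of an interval by a tent map, as in (Telgarsky 2016).

The rest of the paper is arranged as follows. After the "Notation" section, the "A max-plus form of the eigenvalue problem" section gives the basic estimates, and the "Networks that evaluate circuits" section gives our main construction. The results in the table are stated in the "Iteration count and parallel complexity", "Dependence on the norm parameter" and "Quality of the reordering" sections. Open questions are in the "Conclusion" section, and all proofs are in the appendix.

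## Notation

A network is an $n\times n$ matrix $A$ of nonnegative integers, where $A_{ij}$ is the weight of the arc $i\to j$. Loops and several components are allowed. Nodes that meet no arc are discarded. We write $M=\sum_{ij}A_{ij}$, assume $M\ge4$, and note that $n\le2M$. We set $w_{ij}=A_{ij}+A_{ji}$, and let $\nu_i$ be the number of indices $j$ with $w_{ij}>0$.

Operations on vectors are componentwise, $\log$ has base two, and $t_+=\max\{t,0\}$. Throughout, $1<\alpha<p$ and

$$\theta=\frac{\alpha-1}{p-1},\qquad g=\frac{\theta}{1-\theta}=\frac{\alpha-1}{p-\alpha}.\tag{1}$$

The conditions $p>2\alpha-1$, $\theta<1/2$ and $g<1$ are equivalent. Implied constants depend only on $\alpha$ and on $p$, or on the interval in which $p$ varies.

The core–score vector $\boldsymbol u$ solves

$$\max_{\boldsymbol x\ge0,\ \|\boldsymbol x\|_p=1}f_\alpha(\boldsymbol x),\qquad f_\alpha(\boldsymbol x)=\sum_{i,j}A_{ij}\kappa(x_i,x_j),\qquad \kappa(x,y)=\Big(\frac{x^\alpha+y^\alpha}{2}\Big)^{1/\alpha}.\tag{2}$$

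NSM starts from the uniform vector and iterates

$$\boldsymbol u^{(k+1)}=\frac{\Phi(\boldsymbol u^{(k)})^{1/(p-1)}}{\|\Phi(\boldsymbol u^{(k)})^{1/(p-1)}\|_p},\qquad \Phi(\boldsymbol x)_i=\sum_jw_{ij}\Big(\frac{x_i}{\kappa(x_i,x_j)}\Big)^{\alpha-1}.\tag{3}$$

We say that node $a$ *dominates* node $b$ if $u_a\ge2u_b$. Any other fixed factor above one would give the same results.

## A max-plus form of the eigenvalue problem

A positive solution of (2) satisfies $\Phi(\boldsymbol u)=\lambda\boldsymbol u^{p-1}$. Put $\boldsymbol h=\log\Phi(\boldsymbol u)$. Then $h_a-h_b=(p-1)\log(u_a/u_b)$, so $a$ dominates $b$ exactly when $h_a-h_b\ge p-1$. Since $\Phi$ is scale invariant, $\boldsymbol h$ is a fixed point of the map

$$F(\boldsymbol h)_i=\log\sum_jw_{ij}\varphi(h_j-h_i),\qquad\varphi(t)=\kappa\big(1,2^{t/(p-1)}\big)^{1-\alpha}.\tag{4}$$

Likewise, $\boldsymbol u^{(k)}$ is proportional to $2^{\boldsymbol h^{(k)}/(p-1)}$, where $\boldsymbol h^{(0)}=0$ and $\boldsymbol h^{(k+1)}=F(\boldsymbol h^{(k)})$. The bounds $2^{-1/\alpha}\max\{x,y\}\le\kappa(x,y)\le\max\{x,y\}$ give

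$$2^{-\theta t_+}\le\varphi(t)\le2\cdot2^{-\theta t_+}.\tag{5}$$

**Lemma 1** *Let $\boldsymbol h=F(\boldsymbol h)$. For $w_{ij}>0$, put $\omega_{ij}=\log w_{ij}$ and define $\tau_{ij}=\omega_{ij}-g(h_j-\omega_{ij})_+$ if $j\ne i$, and $\tau_{ii}=\omega_{ii}$. Then*

$$0\le h_i-\max_j\tau_{ij}\le(1+g)\log(2\nu_i),\tag{6}$$

$$-g\log(4M)\le h_i\le\log(4M).\tag{7}$$

The lemma explains the threshold. A change in $h_j$ can pass to a weaker neighbour with its sign reversed and its size multiplied by $g$. Such changes decay along a path if $g<1$, and can grow if $g>1$.

We will compare our lower bounds with the following upper bounds.

**Proposition 1** *Problem (2) has a unique solution, this solution is positive, and $\boldsymbol h$ is the only fixed point of $F$. Moreover:*

*(a) For $0<\eta<1$, we have $\|\boldsymbol h^{(k)}-\boldsymbol h\|_\infty\le\eta$ after $O(\log(M/\eta))$ steps. If $p>2\alpha-1$, then $O(\log\log M+\log(1/\eta))$ steps suffice.*

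*(b) The vector $\boldsymbol h$ is smooth in $p$, and $\|d\boldsymbol h/dp\|_\infty\le M^{O(1)}$. If $p>2\alpha-1$, then $\|d\boldsymbol h/dp\|_\infty=O(\log M)$.*

*The constants are uniform on compact intervals of $p$ in the stated ranges.*

Existence, uniqueness and convergence are stated in (Tudisco and Higham 2019b). We give an independent proof because, as explained after Theorem 1, the contraction estimate used there does not hold on the whole range.

## Networks that evaluate circuits

The operator $\Phi$ ignores the directions of the arcs, but the weights can impose a direction of influence. Call a network *descending* if

1. every node has a loop, and the other arcs form an acyclic graph;
2. every nonzero $w_{ij}$ equals $2^{\omega_{ij}}$ for a positive integer $\omega_{ij}$;
3. $\omega_{ij}\le\omega_{ii}$ for every arc $i\to j$.

In such a network $h_i\ge\omega_{ii}$. Hence the positive part in Lemma 1 can be dropped for the parents of a node, while the terms from its children are at most its loop term. Taking the inner maximum over parents $i\ne j$, we obtain

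$$0\le h_j-\max\Big\{\omega_{jj},\ \max_{i\to j}\big[(1+g)\omega_{ij}-gh_i\big]\Big\}\le(1+g)\log(2\nu_j).\tag{8}$$

Now consider a directed graph whose nodes have *stages* $t_j\in\{0,\dots,T\}$. Suppose that every arc goes forward by at least one and at most $L$ stages. Give each node a *floor* $c_j\in[-1,1]$ and each arc an *offset* $c_{ij}\in[-1,1]$. Choose a design value $g_0>0$ and a scale $S\ge1$. With $\beta_j=(g_0+2)(T+1-t_j)$, add loops and define

$$\omega_{jj}=\lceil S(\beta_j+c_j)\rceil,\qquad\omega_{ij}=\Big\lfloor S\,\frac{\beta_j+g_0\beta_i+c_{ij}}{1+g_0}\Big\rfloor.\tag{9}$$

Thus $A_{jj}=2^{\omega_{jj}-1}$ and $A_{ij}=2^{\omega_{ij}}$. We call $z_j=h_j/S-\beta_j$ the *signal* at $j$.

**Lemma 2** *The network (9) is descending, and $\log M=O(ST+\log n)$ for $T\ge1$ and fixed $g_0$. For every $p>\alpha$,*

$$z_j=\max\Big\{c_j,\ \max_{i\to j}(c_{ij}-gz_i)\Big\}+e_j,\qquad|e_j|\le\varepsilon:=\frac{(1+g)\log(4\max_i\nu_i)}{S}+3L|g-g_0|.\tag{10}$$

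For $\mu>0$, call a node *$\mu$-true* if $z_j\ge\mu$ and *$\mu$-false* if $z_j\le-\mu$. A node without parents is a *constant*, with signal $c_j+e_j$. A node with floor $-1$ and zero offsets is a *NAND gate*. By (10), it is $\mu'$-true if some parent is $\mu$-false, and $\mu'$-false if all parents are $\mu$-true, where

$$\mu'=\min\{1,g\mu\}-\varepsilon.\tag{11}$$

With one parent it is a NOT gate.

To read the signal at a node $a$, we add a *reference node* $b$, which is a constant with floor zero at the same stage. Then $h_a-h_b=S(z_a-z_b)$ and $|z_b|\le\varepsilon$.

## Iteration count and parallel complexity

Let $K(M)$ be the least integer with the following property: on every network of total weight at most $M$, we have $u^{(k)}_a>u^{(k)}_b$ whenever $a$ dominates $b$ and $k\ge K(M)$.

**Theorem 1** *Fix $1<\alpha<p$. Then $K(M)=\Theta(\log\log M)$ if $p>2\alpha-1$, and $K(M)=\Theta(\log M)$ if $p<2\alpha-1$. If $p=2\alpha-1$, then $K(M)$ is $\Omega(\sqrt{\log M})$ and $O(\log M)$.*

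*The lower bounds also hold for unweighted networks without loops. They apply to every deterministic method whose value at a node after $k$ rounds is determined, up to a common positive factor, by the network within distance $k$ of that node.*

The convergence proofs in (Tudisco and Higham 2019a, 2019b) assert that a step of (3) contracts the distance $\|\log\boldsymbol x-\log\boldsymbol y\|_\infty$ by the factor $\theta$. By (7), the initial distance from $\boldsymbol u$ is $O(\log M)$. Any contraction factor below one that is valid for all networks would therefore give $K(M)=O(\log\log M)$. Theorem 1 shows that no such factor exists when $p\le2\alpha-1$.

The obstruction is not confined to local methods. Let COMPARE be the following problem: given $A$ in binary and two nodes, one of which is promised to dominate the other, decide which one does. Recall that NC consists of the problems solvable in polylogarithmic time with polynomially many processors.

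**Theorem 2** *Fix rational numbers $1<\alpha<p$. If $p>2\alpha-1$, then COMPARE is in NC. If $p\le2\alpha-1$, then it is P-complete under logarithmic space reductions.*

Large weights are needed for the hardness result unless P = NC. When $M$ is polynomial in $n$, Proposition 1(a) gives an NC algorithm for every fixed $p>\alpha$.

## Dependence on the norm parameter

Fix $\alpha$ and an interval $I$. Two nodes have $r$ *reversals* on $I$ if there are $p_0<\dots<p_r$ in $I$ at which they take turns to dominate each other.

Let TUNE be the following problem: given $A$ in binary and nodes $a,b$, distinguish the case where $a$ dominates $b$ for some $p\in I$ from the case where $b$ dominates $a$ for all $p\in I$.

**Theorem 3** *Fix a rational $\alpha>1$ and a compact interval $I$ with distinct rational endpoints.*

*(a) If $I\subset(2\alpha-1,\infty)$, then any two nodes have $O(\log M)$ reversals on $I$, and TUNE is in NC.*

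*(b) If $I\subset(\alpha,2\alpha-1)$, then any two nodes have at most $M^{O(1)}$ reversals on $I$. For every $m\geq1$, there is a network with $O(m)$ nodes, bounded $\nu_i$ and $\log M=O(m)$ in which two nodes have $2^m$ reversals on $I$. Unweighted networks can have $M^{\Omega(1)}$ reversals.*

*(c) If $I\subset(\alpha,2\alpha-1)$, then TUNE is NP-complete.*

The interval may be as short as we wish. Below the threshold, it is therefore intractable in general to certify that the order of two nodes is insensitive to $p$, even though the scores for each single $p$ can be approximated in polynomial time.

## Quality of the reordering

The results so far favour large $p$. To see what is lost, let $\boldsymbol\pi$ be a ranking, with $\pi_i=1$ for the most central node, and put

$$C(\boldsymbol\pi)=\sum_{i,j}A_{ij}\min\{\pi_i,\pi_j\}=\sum_{k\ge0}\ \sum_{\pi_i,\pi_j>k}A_{ij}.\tag{12}$$

This is the periphery–periphery weight, summed over all core sizes $k$. For the ideal kernel $\max\{x,y\}$ we have $f_\infty(\mathbb 1-\boldsymbol\pi/n)=M-C(\boldsymbol\pi)/n$. On unweighted networks, the minimizers of $C$ are thus the maximum likelihood rankings in the logistic model with that kernel (Tudisco and Higham 2019a, 2019b).

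Minimizing $C$ is the minimum sum vertex cover problem, for which dedicated constant-factor algorithms are known (Feige et al. 2004; Bansal et al. 2021). Our question is how well the NSM ranking does. Let $R(M)$ be the largest value of $C(\boldsymbol\pi)/\min C$ over networks of total weight at most $M$ and rankings $\boldsymbol\pi$ by nonincreasing $u_i$.

**Theorem 4** *For all $1<\alpha<p$,*

$$R(M)\le110\Big(\sum_{0\le k\le\log(4M)}2^{(1-2\theta)k}\Big)^{1/2}.\tag{13}$$

*For fixed parameters this bound has the correct order. That is, $R(M)$ is $\Theta(M^{1/2-\theta})$ if $p>2\alpha-1$, $\Theta(\sqrt{\log M})$ if $p=2\alpha-1$, and $\Theta(1)$ if $p<2\alpha-1$.*

The values $\alpha=10$, $p=20$ used in (Tudisco and Higham 2019b) lie just on the fast and robust side of the threshold. Their approximation ratio is unbounded, but grows only as $M^{1/38}$. The exponents $10$ and $11$ used in (Tudisco and Higham 2023) lie on the other side.

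## Conclusion

We have shown that the line $p=2\alpha-1$ divides the parameter range of the nonlinear spectral method into two regimes. Above it, the ranking is quick to compute and stable in $p$, but can be polynomially far from the ideal reordering. Below it, the ranking is within a constant factor of the ideal, but it can encode arbitrary circuits and can change exponentially often with $p$.

These are worst-case statements. The nodes compared in Theorems 1–3 have small scores, so those bounds concern the ordering and the relative error, rather than the absolute error in $\boldsymbol u$. We have not determined the exact iteration count at $p=2\alpha-1$. It would also be useful to know which properties of real networks prevent long chains of amplification.

## Appendix: Theorem proofs

*Proof of Lemma 1.* For $j\ne i$, let $\psi_j(y)=y+\theta(h_j-y)_+$, and let $\psi_i(y)=y$. Each $\psi_j$ increases with slope at least $1-\theta=1/(1+g)$. Since $\theta(1+g)=g$, we have $\psi_j(\tau_{ij})=\omega_{ij}$.

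The sum in (4) is at least each of its terms, and at most $\nu_i$ times the largest. By (5), it follows that $\psi_j(h_i)\ge\omega_{ij}$ for every $j$ with $w_{ij}>0$, and $\psi_j(h_i)\le\omega_{ij}+\log(2\nu_i)$ for at least one. This proves (6).

Finally, $h_i\le\log(2\sum_jw_{ij})\le\log(4M)$. The lower bound in (7) then follows from (6) and $\omega_{ij}\ge0$. □

*Proof of Proposition 1.* A maximizer $\boldsymbol u$ exists by compactness. If $u_i=0$, replacing this entry by a small $t>0$ increases $f_\alpha$ by at least a positive multiple of $t^\alpha$, and increases the norm by $O(t^p)$. As $p>\alpha$, rescaling gives a contradiction. Hence $\boldsymbol u>0$, and $\nabla f_\alpha=\Phi/2$ gives $\Phi(\boldsymbol u)=\lambda\boldsymbol u^{p-1}$.

We use relative entropy, in the spirit of the analysis of proportional response dynamics by Zhang (2011). For $\boldsymbol x>0$ with $\|\boldsymbol x\|_p=1$, let $D(\boldsymbol x)=\sum_iu_i^p\ln(u_i^p/x_i^p)$, and let $\boldsymbol x'$ be the next iterate. We claim that $D(\boldsymbol x')\le\theta D(\boldsymbol x)$.

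Draw an ordered pair $(X,Y)$, equal to $(i,j)$ with probability $w_{ij}u_i^\alpha\kappa(u_i,u_j)^{1-\alpha}/\lambda$. Then $\Pr(X=i)=u_i^p$. Put

$$U=\frac{x_X}{u_X},\qquad V=\frac{\kappa(x_X,x_Y)}{\kappa(u_X,u_Y)},\qquad Z=\frac UV.$$

Given the unordered pair $\{X,Y\}$, the conditional mean of $U^\alpha$ is $V^\alpha$. Hence $\mathbb EZ^\alpha=1$ and $\mathbb EV^\alpha=\mathbb EU^\alpha\le(\mathbb EU^p)^{\alpha/p}=1$. In particular, $\mathbb E\ln V\le0$.

The vector $\tilde{\boldsymbol x}=(\Phi(\boldsymbol x)/\lambda)^{1/(p-1)}$ satisfies

$$(\tilde x_i/u_i)^{p-1}=\mathbb E[Z^{\alpha-1}\mid X=i].$$

Jensen's inequality and $\theta p\le\alpha$ give $\|\tilde{\boldsymbol x}\|_p^p\le\mathbb EZ^{\theta p}\le1$, so $\boldsymbol x'\ge\tilde{\boldsymbol x}$. Using Jensen's inequality again,

$$D(\boldsymbol x')\le-p\,\mathbb E\ln(\tilde x_X/u_X)\le-p\theta\,\mathbb E\ln Z\le-p\theta\,\mathbb E\ln U=\theta D(\boldsymbol x).$$

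This proves the claim. Every positive normalized eigenvector therefore has $D=0$ and equals $\boldsymbol u$, which gives both uniqueness statements.

Next, put $\sigma(t)=1/(1+2^{-\alpha t/(p-1)})$. Direct differentiation gives $\partial_t\log\varphi=-\theta\sigma(t)$ and $\partial_p\log\varphi=\theta t\sigma(t)/(p-1)$. At any point $\boldsymbol y$, the Jacobian of $F$ has the form

$$(F'(\boldsymbol y)\boldsymbol v)_i=\theta\sum_j\rho_{ij}\,\sigma(y_j-y_i)(v_i-v_j),\qquad\rho_{ij}\ge0,\quad\sum_j\rho_{ij}=1.\tag{14}$$

Thus $F$ is $2\theta$-Lipschitz in $\|\cdot\|_\infty$. If $\theta<1/2$, then (7) gives $\|\boldsymbol h^{(k)}-\boldsymbol h\|_\infty\le(2\theta)^k\log(4M)$, which is the second part of (a).

In general, $D(\boldsymbol u^{(k)})\le\theta^k\ln n$, while (7) gives $u_i^p\ge M^{-O(1)}$. By Pinsker's inequality, $\|\log\boldsymbol u^{(k)}-\log\boldsymbol u\|_\infty\le\eta/(2p)$ after $O(\log(M/\eta))$ steps. Since $F$ is $2$-Lipschitz and is unchanged by adding a constant to its argument, one further step proves (a).

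For (b), consider the norm $\|\boldsymbol v\|_*=\max_iu_i^\alpha|v_i|$. We have $\sigma(h_j-h_i)=u_j^\alpha/(u_i^\alpha+u_j^\alpha)$, so

$$u_i^\alpha\,\sigma(h_j-h_i)\,(u_i^{-\alpha}+u_j^{-\alpha})=1.$$

By (14), $\|F'(\boldsymbol h)\|_*\le\theta<1$. The implicit function theorem shows that $\boldsymbol h$ is smooth, with $d\boldsymbol h/dp=(\mathrm{Id}-F'(\boldsymbol h))^{-1}\partial_pF$.

By (7), $\|\partial_pF\|_\infty=O(\log M)$, and the two norms agree within a factor $M^{O(1)}$. This gives the general bound. If $\theta<1/2$, the inverse has $\infty$-norm at most $1/(1-2\theta)$, which gives the sharper one. □

*Proof of Lemma 2.* For an arc $i\to j$, put $\Delta=\beta_i-\beta_j-c_{ij}$, so that $1+g_0\le\Delta\le3L(1+g_0)$. Before rounding,

$$\omega_{ij}/S=\beta_i-\Delta/(1+g_0).$$

This lies between $\beta_j-1\ge1$ and $\beta_i-1\le\omega_{ii}/S$. Hence the network is descending, and its exponents are $O(ST)$. Again before rounding,

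$$\frac{(1+g)\omega_{ij}-gh_i}{S}-\beta_j=c_{ij}-gz_i-\frac{g-g_0}{1+g_0}\,\Delta.$$

The last term has modulus at most $3L|g-g_0|$. Rounding changes each term in (8) by at most $1+g$. Now (10) follows from (8). □

*Proof of Theorem 1.* The upper bounds follow from Proposition 1(a).

For the lower bounds, take $g_0=g$ and two disjoint paths with stages $0,\dots,T$. One begins with the constant $1$ and the other with the constant $-1$. All remaining nodes are NOT gates. Here $\varepsilon=O(1/S)$. By (11), one end node is $\mu_T$-true and the other is $\mu_T$-false, where

$$\mu_0=1-\varepsilon,\qquad\mu_{t+1}=\min\{1,g\mu_t\}-\varepsilon,$$

provided that these numbers are positive. One end node dominates the other if $2S\mu_T\ge p-1$. We arrange this as follows, with $B$ a large constant.

- If $g>1$, take $S=B$. Then $\mu_t\ge1/2$ for all $t$, and $\log M=O(T)$.
- If $g=1$, take $S=BT$. Then $\mu_T=1-(T+1)\varepsilon\ge1/2$, and $\log M=O(T^2)$.
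- If $g<1$, take $S=Bg^{-T}$. Then $\mu_T\ge g^T-\varepsilon/(1-g)\ge g^T/2$, and $\log M=O(Tg^{-T})$.

Exchanging the two loops at stage zero reverses the order of the end nodes. It changes nothing within distance $T-1$ of either of them. A local method therefore needs at least $T$ rounds. This applies to NSM through (4), and gives the three lower bounds.

To remove weights and loops, put $N=1+\max A_{ij}$ and replace node $i$ by copies $(i,r)$, with $r\in\mathbb Z/N\mathbb Z$. Insert the arcs $(i,r)\to(j,r+s)$ for $1\le s\le A_{ij}$. Each copy of $i$ has total symmetrized weight $w_{ij}$ to the copies of $j$. By (4) and uniqueness, the copies inherit $h_i$ and $h_i^{(k)}$, for every $p$. The new network has at most $M(M+1)$ arcs, and the locality argument is unchanged. □

*Proof of Theorem 2.* It suffices to approximate $\boldsymbol h$ within a small constant. By (5) and induction, all iterates satisfy (7), so their entries have magnitude polynomial in the input length. Since $F$ is $2$-Lipschitz, a run of $k$ steps needs absolute accuracy only $2^{-k-O(1)}$ in each step.

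Sums, exponentials and logarithms of the resulting sizes can be approximated to polynomially many bits in NC (Reif 1986). Thus each step is in NC. By Proposition 1(a), the number of steps is polynomial in the input length, and is logarithmic in it if $p>2\alpha-1$. This proves both membership statements.

Now let $g\ge1$. Evaluating a topologically ordered circuit of NAND gates is P-complete (Greenlaw et al. 1995). Given such a circuit with $T$ gates, place its inputs at stage zero as constants $\pm1$, and place its $t$th gate at stage $t$. Let $a$ be the output and let $b$ be its reference node. Use (9) with $g_0=g$ and $S=BT\lceil\log(4n)\rceil$, for a large constant $B$.

By (11), each stage reduces the margin by at most $\varepsilon$, and $(T+2)\varepsilon\le1/2$. Hence $h_a-h_b\ge S/2$ if the circuit outputs true, and $h_a-h_b\le-S/2$ otherwise. For large $B$ we have $S/2\ge p-1$, so the promise holds. The weights are powers of two with polynomially bounded exponents, and can be written out in logarithmic space. □

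*Proof of Theorem 3.* Each reversal changes $h_a-h_b$ by at least $2(\alpha-1)$. Proposition 1(b) therefore gives both upper bounds on the number of reversals.

It also shows that TUNE can be decided by testing the points of a uniform grid in $I$, using the algorithm of Theorem 2. In case (a), the grid has $O(\log M)$ points, which can be tested in parallel. In case (c), it has $M^{O(1)}$ points, and a grid point is a certificate of polynomial length. This proves (a) and membership in NP.

For the constructions, we use $g$ as the parameter. It ranges over an interval $[g_-,g_+]$ with $g_->1$. Fix a rational $g_0$ in its interior, and put $\mu=1/(16g_+^2)$. We take $\delta>0$ small enough that

$$G=[g_0-\delta,\ g_0+2\delta]\subset[g_-,g_+].$$

We will choose $S$ large and $\delta$ small so that $\varepsilon\le\varepsilon_0$ on $G$, where $\varepsilon_0$ is a sufficiently small constant depending only on $g_-$ and $g_+$. We also take $S$ large enough that a signal of modulus at least $\mu/4$ gives domination with respect to a reference node.

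*Step 1: a signal that measures $g$.* Given $\xi,\gamma>0$ and a node $j$, add a new parent $i$ with $\omega_{ij}=\lceil\xi\rceil$ and $\omega_{ii}=\lceil\xi\rceil+\lceil\gamma\rceil$. The network remains descending, and $h_i=\omega_{ii}+O(1)$. The maximum (8) for $j$ therefore gains the term $\xi-\gamma g+O(1)$. We call this a *ramp*.

Take a node $j$ at stage zero with floor $-1$, and give it the ramp $S(\beta_j+1-2(g-g_0)/\delta)$. Its signal is

$$\zeta_0=\max\{-1,\ 1-2(g-g_0)/\delta\}+O(1/S).$$

Say that a signal *sweeps* an interval if it is at least $1/2$ at one endpoint and at most $-1/2$ at the other. For large $S$, the signal $\zeta_0$ sweeps $[g_0,g_0+\delta]$.

*Step 2: folding.* Given a node with signal $z$, add a NOT gate at the next stage, with signal $z'$. One stage later, add a node with floor $-1$ that has both of these nodes as parents, with offsets $-1/4$. Up to errors of at most $\varepsilon$, the new signals are

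$$z'=\max\{-1,-gz\},\qquad y=\max\{-1,\ -\tfrac14-gz,\ -\tfrac14-gz'\}.$$

If $|z|\ge1/2$, then one of $z,z'$ is at most $-1/2+\varepsilon$. Thus $y\ge1/4-2\varepsilon\ge1/8$.

If $|z|\le\mu$, then $-gz\le1/16$ and $-gz'\le1/16+g_+\varepsilon$. Thus $y\le-3/16+(1+g_+)\varepsilon\le-1/8$.

Pass $y$ through a fixed even number of NOT gates. For $\varepsilon_0\le\min\{1/2,(g_--1)/16\}$, equation (11) multiplies the margin by at least $(1+g_-)/2$ at each gate until it reaches $1/2$, and then keeps it at least $1/2$. With enough gates, the output $z^+$ satisfies

$$|z|\ge\tfrac12\ \Rightarrow\ z^+\ge\tfrac12,\qquad|z|\le\mu\ \Rightarrow\ z^+\le-\tfrac12.\tag{15}$$

Signals are continuous in $g$, by Proposition 1(b). Suppose that $z$ sweeps an interval $J$. Let $J_+$ run from the endpoint where $z\ge1/2$ to the nearest point where $z=\mu$. Define $J_-$ from the other endpoint in the same way, using $-\mu$. Then $\pm z\ge\mu$ on $J_\pm$, so these intervals are disjoint. By (15), $z^+$ sweeps both.

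Now apply $m$ folds in succession, giving signals $\zeta_0,\dots,\zeta_m$. By induction, there are pairwise disjoint intervals $J_{\boldsymbol s}\subset[g_0,g_0+\delta]$, one for each $\boldsymbol s\in\{-1,1\}^m$, such that

$$s_k\zeta_{k-1}\ge\mu\ \text{ on }J_{\boldsymbol s}\quad(1\le k\le m),\qquad\zeta_m\text{ sweeps }J_{\boldsymbol s}.\tag{16}$$

The final node and its reference node therefore have $2^m$ reversals. In this network $L=2$ and $\nu_i\le4$, so $S$ and $\delta$ can be constants. There are $O(m)$ nodes and all exponents are $O(m)$. The replacement by copies in the proof of Theorem 1 gives the unweighted statement, and completes (b).

*Step 3: testing all assignments.* Take a Boolean formula in conjunctive normal form with $m$ variables, and build the $m$ folds. For each $k$, add two nodes with floor $-1$, each having one incoming arc of offset $-\mu/2$. The first, $P_k$, has the NOT gate of $\zeta_{k-1}$ as its parent. The second, $Q_k$, has the node of $\zeta_{k-1}$ as its parent. For $g\in G$, equation (10) gives the following, with margin $\mu/4$:

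- $P_k$ is true if $\zeta_{k-1}\ge\mu$, and false if $\zeta_{k-1}\le0$;
- $Q_k$ is true if $\zeta_{k-1}\le-\mu$, and false if $\zeta_{k-1}\ge0$.

Use $P_k$ and $Q_k$ as the positive and negative literals of variable $k$. Represent each clause as a NAND of negated literals, and the conjunction as a negated NAND of the clauses. By (11), the margin $\mu/4$ is preserved when $\varepsilon_0$ is small. Let $a$ be the output and let $b$ be its reference node. Since $L\le T$, we may take $S=O(\log n)$ and $1/\delta=O(T)$.

If $\boldsymbol s$ satisfies the formula, then (16) shows that on $J_{\boldsymbol s}$ every clause has a true literal node. Hence $a$ dominates $b$ there.

Suppose instead that the formula is unsatisfiable, and fix $g\in G$. Set variable $k$ to true exactly when $\zeta_{k-1}\ge0$. Every literal that this assignment makes false has a false node. Some clause consists entirely of such literals, so $a$ is false and $b$ dominates $a$.

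*Step 4: parameters outside $G$.* For every $p$, we have $h_a\le\log(2\sum_jw_{aj})$. Let $H$ be an integer exceeding this bound by a large constant. Give $b$ the ramp $H(g_0-g)/\delta$. Also give $b$ a new parent $v$ with $\omega_{vv}=\omega_{vb}=H$, and give $v$ the ramp $H+H(g_0+2\delta-g)/\delta$.

The component of $a$ is unchanged. Up to $O(1)$, the maximum (8) for $b$ gains the two terms

$$H\,\frac{g_0-g}{\delta},\qquad H-gH\,\frac{(g_0+2\delta-g)_+}{\delta}.$$

On $[g_0,g_0+\delta]$, both expressions are nonpositive. There $h_b=\omega_{bb}+O(1)$, so the satisfiable case is unaffected for large $S$. On all of $G$ we still have $h_b\ge\omega_{bb}$, so the unsatisfiable case is also unaffected.

Outside $G$, one of the two expressions is at least $H$. Then $h_b\ge H-O(1)$, and $b$ dominates $a$. Thus, for an unsatisfiable formula, $b$ dominates $a$ throughout $I$. All exponents are polynomially bounded, which proves (c). □

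*Proof of Theorem 4.* Give node $i$ the level $\lfloor h_i\rfloor$, and give an arc the larger level of its endpoints. By (5) and (7), arc levels lie between $0$ and $\log(4M)$. Let $m_s$ be the total weight of the arcs of level $s$, and put $y_s=2^{-s/2}m_s$.

Suppose that node $i$ meets arcs of level $s$ with total weight $d>0$. All their endpoints have $h_j<s+1$. By (4) and (5), $2^{h_i}\ge d\,2^{-\theta(s+1-h_i)}$, and so $d\le2^{s+1}$. By (12), every ranking has cost at least

$$\sum_s\sum_{k\ge0}(m_s-k2^{s+1})_+\ge\sum_s\frac{m_s^2}{2^{s+2}}=\frac14\|\boldsymbol y\|_2^2.\tag{17}$$

Now let $\boldsymbol\pi$ be an NSM ranking. For $r\ge0$, let $n_r$ be the number of nodes of level $r$. Let $m_{tr}$ be the sum of $w_{ij}$ over ordered pairs for which $i$ has level $r$ and the larger level is $t$. Then $\sum_rm_{tr}\le2m_t$.

For such a pair, $(h_j-h_i)_+\ge t-r-1$. Summing $2^{h_i}=\sum_jw_{ij}\varphi(h_j-h_i)$ over the nodes of level $r$ and using (5), we obtain

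$$2^rn_r\le4\sum_{t\ge r}m_{tr}2^{-\theta(t-r)}.$$

Put $\tilde y_r=\sum_{s\le r}2^{-(r-s)/2}y_s$. Young's convolution inequality gives $\|\tilde{\boldsymbol y}\|_2\le(2+\sqrt2)\|\boldsymbol y\|_2$. An arc of level $s$ has an endpoint of rank at most $\sum_{r\ge s}n_r$. Therefore

$$C(\boldsymbol\pi)\le\sum_rn_r2^{r/2}\tilde y_r\le8\sum_ty_t\max_{0\le r\le t}2^{(1/2-\theta)(t-r)}\tilde y_r.$$

Apply the Cauchy–Schwarz inequality, and bound the square of each maximum by the sum of the squares. This gives

$$C(\boldsymbol\pi)\le8\|\boldsymbol y\|_2\|\tilde{\boldsymbol y}\|_2\Big(\sum_{0\le k\le\log(4M)}2^{(1-2\theta)k}\Big)^{1/2}.$$

Together with (17) and $32(2+\sqrt2)<110$, this proves (13).

For the lower bounds, consider a star with $k$ leaves whose arcs have weight $w=\lceil2(2k)^g\rceil$. Its centre has $h\le\log(2kw)$. By Lemma 1, every leaf has $h\ge\log w-g\log(2k)\ge1$. In contrast, both endpoints of a separate arc of weight one have $h=0$. NSM therefore ranks all the leaves ahead of such arcs.

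If $g<1$, take one star and $q=\lceil\sqrt{kw}\rceil$ separate unit arcs. The NSM ranking costs at least $kq$. Ranking the centre first, followed by one endpoint of each unit arc, costs at most $kw+q(q+1)$. Since $M=\Theta(k^{1+g})$, the ratio is

$$\Omega(k^{(1-g)/2})=\Omega(M^{1/2-\theta}).$$

If $g=1$, then $w=4k$. For each $t=1,\dots,T$, take $2^{T-t}$ stars with $2^t$ leaves. Add $q=\lceil\sqrt T\,2^T\rceil$ separate unit arcs. Then $M=\Theta(4^T)$. There are $T2^T$ leaves, so the NSM ranking costs at least $T^{3/2}4^T$.

For comparison, rank the centres first, in decreasing order of $t$. The stars with index $t$ have total weight $2^{T+t+2}$, and their centres have ranks below $2^{T-t+1}$. They contribute at most $8\cdot4^T$. Ranking one endpoint of each unit arc next adds at most $q(2^T+q)$. The total is $O(T4^T)$, so the ratio is $\Omega(\sqrt T)=\Omega(\sqrt{\log M})$.

If $g>1$, the sum in (13) is bounded independently of $M$, and $R(M)\ge1$. □

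## References

Anderson R, Mayr EW (1984) A P-complete problem and approximations to it. Technical report, Stanford University

Bansal N, Batra J, Farhadi M, Tetali P (2021) Improved approximations for min sum vertex cover and generalized min sum set cover. In: Proc. ACM-SIAM Symposium on Discrete Algorithms. arXiv:2007.09172

Bergermann K, Stoll M, Tudisco F (2024) A nonlinear spectral core-periphery detection method for multiplex networks. Proc R Soc A 480. arXiv:2310.19697

Borgatti SP, Everett MG (2000) Models of core/periphery structures. Soc Netw 21:375–395

Bressan M, Peserico E (2010) Choose the damping, choose the ranking? J Discrete Algorithms 8(2):199–213

Feige U, Lovász L, Tetali P (2004) Approximating min sum set cover. Algorithmica 40:219–234

Greenlaw R, Hoover HJ, Ruzzo WL (1995) Limits to Parallel Computation: P-Completeness Theory. Oxford University Press, New York

Reif JH (1986) Logarithmic depth circuits for algebraic functions. SIAM J Comput 15(1):231–242

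Rombach P, Porter MA, Fowler JH, Mucha PJ (2017) Core-periphery structure in networks (revisited). SIAM Rev 59:619–646

Telgarsky M (2016) Benefits of depth in neural networks. In: Proc. Conference on Learning Theory. pp 1517–1539

Tudisco F, Higham DJ (2019a) A nonlinear spectral method for core-periphery detection in networks. SIAM J Math Data Sci 1(2):269–292

Tudisco F, Higham DJ (2019b) A fast and robust kernel optimization method for core–periphery detection in directed and weighted graphs. Appl Netw Sci 4:75

Tudisco F, Higham DJ (2023) Core-periphery detection in hypergraphs. SIAM J Math Data Sci 5(1):1–21

Zhang L (2011) Proportional response dynamics in the Fisher market. Theor Comput Sci 412(24):2691–2698
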